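# On the Approximability of Weighted Consensus among Multiple Clusterings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Berman, DasGupta, Kao and Wang measure the consensus among $k$ clusterings with $q$ clusters each by aligning the clusters and adding up the disagreements of all pairs of clusterings. They approximate this measure within $2-\frac2k$. Assuming the Unique Games Conjecture, we determine its approximability when the pairs carry arbitrary nonnegative weights. The best ratio is $\Theta(\log q)$: a randomized algorithm achieves $O(\log q)$ for any number of clusterings, and a ratio of $\Omega(\log q)$ is NP-hard even for 0/1 weights and clusters of at most two elements. The threshold is exactly $2$ for $q=2$. It is exactly $3$ if $q$ is unrestricted and clusters may be left unmatched. All three lower bounds follow from one theorem: any gap between the optimal joint alignment and the optimal pairwise alignments, on a single instance, is a factor of inapproximability under the conjecture.

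**Keywords:** consensus clustering, partition distance, approximation thresholds, unique games.

## 1 Introduction

A clustering algorithm names its clusters arbitrarily, so several clusterings of the same data must be aligned before they can be compared or combined. For two clusterings an optimal alignment is a bipartite matching, as shown by Gusfield [8]. For more than two, the optimal pairwise alignments may contradict one another. How much must be lost in reconciling them, and can an efficient algorithm recognize the inputs on which little needs to be lost?

We answer both questions in the model of Berman, DasGupta, Kao and Wang [4], with the comparisons that matter specified in the input. For example, one may wish to compare only clusterings obtained at nearby times, or with neighboring parameter settings.

Let $P$ be a partition of a universe $\Sigma$ of $n$ elements, and let $[\ell]=\{1,\dots,\ell\}$. A *labeling* of $P$ is a map $\lambda:\Sigma\to[\ell]$ whose nonempty level sets are exactly the sets of $P$. Sets of different partitions are aligned when they have the same label. Let $H(\lambda,\mu)=|\{x:\lambda(x)\ne\mu(x)\}|$.

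> **Problem name:** weighted partition clustering ($WPC(q,\ell)$), where $2\le q\le\ell\le\infty$.
>
> **Instance:** Partitions $P_1,\dots,P_k$ of $\Sigma$, not necessarily distinct, each with at most $q$ sets, and rational weights $w_{jr}\ge0$ for $j<r$.
>
> **Valid Solutions:** a labeling $\lambda_j$ of each $P_j$ with labels from $[\ell]$.
>
> **Objective:** *minimize* $\sum_{j<r}w_{jr}H(\lambda_j,\lambda_r)$.

The symmetric differences of equally labeled sets have total size $2H(\lambda,\mu)$. Hence the problem $PC_k$ of [4] is the case of $\ell=q$ and equal weights. Taking $\ell>q$ allows a set to be aligned with an empty set, and $\ell=\infty$ allows this without restriction.

Berman et al. proved that $PC_3$ is MAX-SNP-hard. They obtained the ratio $2-\frac2k$ by aligning every partition with one of the inputs, a method also used for multidimensional assignment [1]. Its analysis does not extend to arbitrary weights. For these, the argument of Wu et al. [18] for sequence alignment, combined with the tree embeddings of [7], gives the ratio $O(\log k)$. We know of no better published ratio for the general weighted problem, and of no hardness beyond that of [4].

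### 1.1 Basic Definitions

The *partition distance* $d(P,Q)$ is the minimum of $H(\lambda,\mu)$ over labelings $\lambda$ of $P$ and $\mu$ of $Q$. It is computable in polynomial time [8]. It does not depend on $\ell\ge q$: pad $P$ and $Q$ with empty sets to $q$ sets each, and extend any partial matching between them to a perfect one. For an instance $I$ with optimum $OPT(I)$, the *pairwise bound* is
$$LB(I)=\sum_{j<r}w_{jr}\,d(P_j,P_r)\ \le\ OPT(I).$$
Let $\alpha(n,q,\ell)$ be the supremum of $OPT/LB$ over instances with $n$ elements and $LB>0$.

The ratio of a randomized algorithm refers to its expected cost. NP-hardness excludes such algorithms unless NP $\subseteq$ BPP. UGC denotes Khot's Unique Games Conjecture [10]. A proof of it is given in the recent preprint [16]. We keep it as an explicit hypothesis and use it only through Theorem 2.

**Definition 1** *A* binary valued CSP *is given by a finite domain $D$ and finitely many cost functions $c:D^2\to\mathbb Q_{\ge0}$. An instance $J$ consists of variables and weighted constraints $(u,v,c)$ of total weight $1$. Its value $\mathrm{val}(J)$ is the minimum weighted cost of an assignment.*

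*An* SDP solution *consists of a unit vector $e$ and, for each variable $u$, mutually orthogonal vectors $b_{u,\lambda}$ ($\lambda\in D$) with sum $e$, such that $\langle b_{u,\lambda},b_{v,\mu}\rangle\ge0$ whenever $u$ and $v$ share a constraint. It charges the constraint $(u,v,c)$ the amount $\sum_{\lambda,\mu}c(\lambda,\mu)\langle b_{u,\lambda},b_{v,\mu}\rangle$, and its cost is the weighted sum of the charges.*

**Theorem 2 (Raghavendra [17], in minimization form)** *Assume the UGC. Suppose that some instance of a binary valued CSP has value at least $a_2$ and an SDP solution of cost at most $a_1<a_2$. Then, for all sufficiently small $\delta>0$, it is NP-hard to distinguish instances of this CSP of value at most $a_1+\delta$ from those of value at least $a_2-\delta$.*

### 1.2 Brief Summary of Our Results

All hardness statements below assume the UGC and hold for 0/1 weights. The algorithms need no assumption.

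- For $\ell=q$, the setting of [4], there is a randomized $(3+28\ln q)$-approximation. A ratio of $\Omega(\log q)$ is NP-hard, even if every partition has exactly $q$ sets of at most two elements. Thus no constant ratio works for all $q$.
- For every finite $\ell\ge q$, the best ratio of a randomized algorithm is $\Theta\big(1+\log\frac{\ell}{\ell-q+1}\big)$.
- For $\ell=\infty$ and unrestricted $q$, there is a deterministic $3$-approximation, and every smaller constant is NP-hard. For $q=2$ the same holds with $2$ in place of $3$.
- For every fixed $n$, $q$ and $\ell$, the threshold is exactly $\alpha(n,q,\ell)$.

The algorithms in the first three items come from random rules that label each partition without looking at the other partitions or at the weights. The hardness holds even when the optimum is within $1+\varepsilon$ of the pairwise bound. So, in the worst case, seeing the whole input gains at most a constant factor over these rules, and it gains nothing in the two cases of the third item. Our results do not improve the bounds for equal weights.

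The closest precedent for our hardness theorem is the work of Manokaran et al. [14], who turn linear programming gaps for multiway cut and metric labeling into hardness. The logarithm comes from *stateless allocation*, where keys are assigned to slots as a function of the current key set. For that problem, Berger et al. [3] gave a logarithmic upper bound on the expected number of moved keys, Kuszmaul [12] a nearly matching lower bound, and Li et al. [13] a matching one. Lemmas 7 and 11 adapt these known bounds to partitions, and we prove them in the form we need.

## 2 Inapproximability of $WPC$

We prove the following two results.

**Theorem 3 (one bad instance implies hardness)** *Assume the UGC. Let $G$ be an instance of $WPC(q,\ell)$ with $OPT(G)\ge\gamma\cdot LB(G)>0$, where $\gamma>1$. For every $0<\varepsilon<\frac{\gamma-1}2$, it is NP-hard to distinguish between*
$$OPT(I)\le(1+\varepsilon)\,LB(I)\qquad\text{and}\qquad OPT(I)\ge(\gamma-\varepsilon)\,LB(I).$$
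*This holds for instances $I$ with $LB(I)>0$ and 0/1 weights in which every partition is a copy of a partition of $G$.*

**Theorem 4** *Assume the UGC, and fix $2\le q\le\ell\le\infty$. Even with 0/1 weights, it is NP-hard to approximate $WPC(q,\ell)$ within any constant ratio smaller than*

**(a)** *$\frac18\big(\log_2\frac{q}{\ell-q+1}-5\big)$, if $\ell$ is finite, even when every partition has exactly $q$ sets of at most two elements;*

**(b)** *$3-\varepsilon$, if $q$ is sufficiently large in terms of $\varepsilon>0$;*

**(c)** *$2$.*

The proof has three steps.

**(i)** We replace each comparison in $G$ by a long chain of copies of one partition. This changes neither $OPT$ nor $LB$. However, an SDP solution can turn one labeling into another along the chain at almost no cost.

**(ii)** Theorem 2 then gives hard CSP instances, which we convert back to instances of $WPC$. This proves Theorem 3.

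**(iii)** We construct three families of instances $G$, one for each part of Theorem 4.

### 2.1 From a Gap to Hardness

Assume for now that $\ell$ is finite, and scale the weights of $G$ to have sum $1$. Fix a rational $\theta$ with $0<\theta<\min\{\frac12,\frac{\gamma-1}{2}\}$.

The domain $D$ of our CSP consists of all labelings of the partitions of $G$. The *type* of a labeling is the partition that it labels. For any two types $P,Q$, possibly equal, there is a cost function
$$c_{P,Q}(\lambda,\mu)=\begin{cases}H(\lambda,\mu)-(1-\theta)\,d(P,Q)&\text{if $\lambda$ has type $P$ and $\mu$ has type $Q$,}\\ n&\text{otherwise.}\end{cases}$$
All costs lie in $[0,n]$. Choose an integer $L\ge 2n/(\theta^2LB(G))$ and put $\kappa=LB(G)/(L+1)$.

The next lemma uses the slow rotation of vectors that underlies the usual SDP gap on long cycles. See [11] for another use of that gap with Theorem 2.

**Lemma 5 (subdividing the comparisons)** *This CSP has an instance of value at least $(\gamma-1+\theta)\kappa$ with an SDP solution of cost at most $(\theta+\theta^2)\kappa$.*

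**Proof.** Create a variable $j$ for each partition $P_j$ of $G$. For each pair $j<r$, create a path $j=u_0,u_1,\dots,u_L,r$ with $L$ new variables. Its first $L$ edges carry the function $c_{P_j,P_j}$ and its last edge carries $c_{P_j,P_r}$. Each edge has weight $w_{jr}/(L+1)$.

All constraints on a variable ask for the same type. If its value has another type, all of them have the maximum cost $n$. Hence some optimal assignment has all types correct. By the triangle inequality for $H$ along each path, its cost is at least
$$\frac{OPT(G)-(1-\theta)LB(G)}{L+1}\ \ge\ (\gamma-1+\theta)\kappa .$$

Our SDP vectors are real random variables with the inner product $\mathbb E[ab]$, and $e$ is the constant $1$. Vectors for values of the wrong type are zero. Fix a labeling $\lambda_j$ of each $P_j$, and let $\sigma_1,\dots,\sigma_k$ be independent uniform permutations of $[\ell]$. Put $b_{j,\lambda}=\mathbf 1[\sigma_j\circ\lambda_j=\lambda]$.

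Consider the path from $j$ to $r$. Since $H$ is invariant under permuting the labels, $P_j$ has a labeling $\lambda'$ with $H(\lambda',\lambda_r)=d(P_j,P_r)$. Let $X=\sigma_j\circ\lambda_j$ and $Y=\sigma_r\circ\lambda'$. These are independent and uniform on the $N$ labelings of $P_j$. With $\tau=\pi/(2L)$, define for each labeling $\lambda$ of $P_j$
$$b_{u_t,\lambda}=\frac1N+\cos(t\tau)\Big(\mathbf 1[X=\lambda]-\frac1N\Big)+\sin(t\tau)\Big(\mathbf 1[Y=\lambda]-\frac1N\Big).$$
For $t=0$ this is $b_{j,\lambda}$. For every $t$ the vectors sum to $e$, and
$$\langle b_{u_t,\lambda},b_{u_{t'},\mu}\rangle=\cos\big((t-t')\tau\big)\frac{\mathbf 1[\lambda=\mu]}N+\frac{1-\cos\big((t-t')\tau\big)}{N^2}.$$
This gives orthogonality for $t=t'$ and nonnegativity for $t'=t+1$. It also shows that each of the first $L$ edges is charged at most $n(1-\cos\tau)\le 2n/L^2$.

On the last edge, the inner products are the joint probabilities of $\sigma_r\circ\lambda'$ and $\sigma_r\circ\lambda_r$. These two labelings are always at distance $d(P_j,P_r)$, so the charge is $\theta\,d(P_j,P_r)$. The total cost is at most $(\theta\,LB(G)+2n/L)/(L+1)\le(\theta+\theta^2)\kappa$. ∎

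By Theorem 2 with $\delta\le\theta^2\kappa$, it is NP-hard to distinguish

- *yes-instances* $J$, with $\mathrm{val}(J)\le(\theta+2\theta^2)\kappa$, from
- *no-instances* $J$, with $\mathrm{val}(J)\ge(\gamma-1)\kappa$.

Such a $J$ need not be an instance of $WPC$, because different constraints may ask for different types at one variable. Say that the constraint $(u,v,c_{P,Q})$ *requests* $P$ at $u$ and $Q$ at $v$, each request having the weight of the constraint.

Give each variable a type of largest requested weight, and let $\eta$ be the total weight of the unmet requests. Delete every constraint with an unmet request. What remains is an instance $I$ of $WPC(q,\ell)$ with one partition per variable. (Parallel constraints are merged, and surviving loops cost nothing and are dropped.)

**Lemma 6 (fixing the types)** *Let $V=OPT(I)-(1-\theta)LB(I)$. Then*
$$V\le\mathrm{val}(J)\le V+n\eta\qquad\text{and}\qquad n\eta\le2\,\mathrm{val}(J).$$

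**Proof.** Take an optimal assignment of $J$, and replace each value that is not of the chosen type by one that is. Every surviving constraint affected by this had cost $n$, so its cost does not increase. Thus $V\le\mathrm{val}(J)$.

Conversely, an optimal solution of $I$ is an assignment of $J$. It pays $V$ on the surviving constraints and at most $n\eta$ on the deleted ones.

Finally, by the choice of types, every assignment leaves requests of weight at least $\eta$ unmet. A constraint makes two requests, so the assignment pays $n$ on constraints of weight at least $\eta/2$. ∎

**Proof of Theorem 3.** Note that $V=(OPT(I)-LB(I))+\theta\,LB(I)$ is a sum of two nonnegative terms. For a yes-instance, Lemma 6 and $\theta<\frac12$ therefore give
$$LB(I)\le(1+2\theta)\kappa,\qquad n\eta\le4\theta\kappa,\qquad OPT(I)-LB(I)\le2\theta\kappa .$$
The reduction tests the first two inequalities, and outputs $G$ if either fails. For a no-instance that passes both tests,
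$$OPT(I)-LB(I)\ \ge\ \mathrm{val}(J)-n\eta-\theta\,LB(I)\ \ge\ (\gamma-1-6\theta)\kappa .$$

Add to $I$ copies of two distinct partitions of $G$, compared only with each other. Choose the weight of this pair so that $LB$ becomes exactly $(1+2\theta)\kappa$. This does not change $OPT-LB$. Now $OPT/LB\le1+2\theta$ for yes-instances, and $OPT/LB\ge1+\frac{\gamma-1-6\theta}{1+2\theta}$ for no-instances. These bounds tend to $1$ and $\gamma$ as $\theta\to0$. Two points remain.

*Weights 0 and 1.* If $I$ has $k'$ partitions, round each weight down to a multiple of $\theta\kappa/(nk'^2)$. This changes $OPT$ and $LB$ by at most $\theta\kappa$. After scaling, the weights are polynomially bounded integers. (If the output is $G$, scaling alone suffices.) Replace a pair $(j,r)$ of weight $w$ by $w$ paths of two unit-weight edges, each with a new copy of $P_j$ in the middle. This preserves $LB$ and, by the triangle inequality, $OPT$.

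*The case $\ell=\infty$.* Run the reduction with a finite number $\ell'\ge nq^2/\theta$ of labels. The hypothesis on $G$ still holds. It suffices to show that $OPT_\infty\le OPT_{\ell'}\le(1+\theta)OPT_\infty$ for all instances on $\Sigma$, where the subscript is the number of labels. The first inequality is clear.

For the second, take a solution with unrestricted labels, and a uniformly random map $\psi$ from the labels it uses to $[\ell']$. Replace $\lambda_j$ by $\psi\circ\lambda_j$ if $\psi$ is injective on the labels of $\lambda_j$. Otherwise replace it by a default labeling that depends only on its type. Equal labelings stay equal. For unequal labelings $H\ge1$, and the expectation of $H$ grows by at most $n\cdot2\binom q2/\ell'\le\theta$. ∎

### 2.2 Instances with a Large Gap

The first family encodes stateless allocation. Its analysis is a midpoint argument in the style of the diamond construction of Imase and Waxman [9].

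**Lemma 7 (a logarithmic gap with small sets)** *For $3\le q\le\ell<\infty$ there is an instance with $LB>0$ and*
$$\frac{OPT}{LB}\ \ge\ \frac18\Big(\log_2\frac q{\ell-q+1}-5\Big),$$
*in which every partition has exactly $q$ sets of at most two elements.*

**Proof.** Let $b=\ell-q$, $t=\lfloor\log_2(q/3)\rfloor$ and $s=2^t$. The universe consists of $2s$ pairs $\{x_i,y_i\}$ and $q-3s$ further elements. For each $s$-subset $A$ of $[2s]$, the partition $P_A$ keeps the pairs with $i\notin A$ intact and makes every other element a singleton. It has $q$ sets. Give weight $1$ to the pairs $P_A,P_{A'}$ with $|A\setminus A'|=1$, and weight $0$ to the rest. Pairs of weight $1$ are at distance at most $2$.

Fix a solution $(\lambda_A)$. Call all elements except the $y_i$ with $i\notin A$ the *keys* of $A$. Each set of $P_A$ contains exactly one key, so
$$M_A=\{(x,\lambda_A(x)): x\text{ is a key of }A\}$$
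is a matching between keys and labels that leaves $b$ labels unused. Let $f(m)$ be the average of $|M_A\setminus M_{A'}|$ over ordered pairs with $|A\setminus A'|=m$. Clearly $f(s)\ge s$. For $m=1$ we have $H(\lambda_A,\lambda_{A'})\ge|M_A\setminus M_{A'}|-1$. Hence the solution costs at least $\frac12(f(1)-1)\cdot LB$.

We claim that, for $2m\le s$,
$$2f(m)\ \ge\ f(2m)+\tfrac14\max\{0,\,2m-b\}.\tag{1}$$
Let $|A\setminus A'|=2m$. Form $A''$ from $A\cap A'$, a random half of $A\setminus A'$, and an independent random half of $A'\setminus A$. Write $M,M',M''$ for the three matchings. Checking each edge separately gives
$$|M\setminus M''|+|M''\setminus M'|\ \ge\ |M\setminus M'|+|M''\setminus(M\cup M')|.\tag{2}$$

Each $y_i$ with $i\in A\setminus A'$ is an end of a path component of $M\cup M'$. The other end is either a label unused by $M'$ or a key $y_{i'}$ with $i'\in A'\setminus A$. At least $2m-b$ of these paths are of the second kind. Such a path has one more key than labels, and with probability $\frac14$ all its keys are keys of $A''$. In that event $M''$ matches one of them to a label off the path, by an edge outside $M\cup M'$. So the last term of (2) has expectation at least $\frac14\max\{0,2m-b\}$.

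If $(A,A')$ is uniform, then by symmetry both $(A,A'')$ and $(A'',A')$ are uniform among pairs with difference $m$. Averaging (2) proves (1).

Divide (1) by $2m$ and sum over $m=1,2,4,\dots,s/2$. With $i_0=\lceil\log_2(b+1)\rceil$, keeping only the terms with $i>i_0$ gives
$$f(1)-1\ \ge\ \frac14\sum_{i=1}^t\max\Big\{0,1-\frac b{2^i}\Big\}\ \ge\ \frac{t-i_0-1}4\ \ge\ \frac14\Big(\log_2\frac q{b+1}-5\Big).\qquad∎$$

Lemma 7 says nothing when labels are plentiful, and a different obstruction takes over. Moving an element between two sets costs about $1$ for the element itself. We show that, on average, it also forces relabelings of total cost about $2$.

The difficulty is that the label of a set may depend on the entire partition. We separate its dependence on the set from its dependence on the rest, and show that the two cannot both be weak. The proof combines the leave-one-out sets used in lower bounds for correlated sampling [2] with the box argument of Erdős [6].

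**Lemma 8 (a gap of 3 for any number of labels)** *For every $\varepsilon>0$ and every sufficiently large $q$, there is an instance with at most $q$ sets per partition such that $0<LB\le1$ and $OPT\ge3-\varepsilon$ for all $\ell$ with $q\le\ell\le\infty$.*

**Proof.** We choose a large integer $m$, then $q$ large in terms of $m$, and then $n$ large in terms of both. Put $p=1/q$.

Let $X\in[q]^n$ be uniform, and let $P(X)$ be the partition into its level sets. Obtain $X'$ by resampling one uniformly chosen coordinate $z$. The instance contains each partition of $[n]$ with at most $q$ sets once. The weight of two distinct partitions is the probability that they form the pair $\{P(X),P(X')\}$. Then $0<LB\le1$.

Fix a solution. Its cost is $\mathbb E[H]$, where $H$ is the distance between the labelings of $P(X)$ and $P(X')$. Let $g_i(X)$ be the label of the set $X^{-1}(i)$, or a special symbol if this set is empty. Write $g=g_1$ and
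$$F=n\cdot\Pr[g(X)\ne g(X')].$$
For every permutation $\sigma$ of $[q]$ we have $g_{\sigma(i)}(\sigma\circ X)=g_i(X)$. Distinct sets have distinct labels, so $g(X)$ equals any given label with probability at most $p$. For large $n$ this also holds for the special symbol. Hence, for an independent copy $\tilde X$ of $X$,
$$\Pr[g(X)=g(\tilde X)]\le p.\tag{3}$$

**Step 1: the cost is at least about $1+F$.** If $g_i(X)\ne g_i(X')$, all elements of $X^{-1}(i)\setminus\{z\}$ change label. If $X\ne X'$ and $g_i(X)=g_i(X')$ for $i=X_z$, then $z$ changes label. Therefore
$$H\ \ge\ \mathbf 1[X\ne X']+\sum_{i=1}^q\big(|X^{-1}(i)|-2\big)\,\mathbf 1[g_i(X)\ne g_i(X')].$$
Except with probability exponentially small in $n$, all the coefficients $|X^{-1}(i)|-2$ are at least $(1-\frac1m)\frac nq$. By symmetry among the indices $i$,
$$\mathbb E[H]\ \ge\ 1-p+\Big(1-\frac1m\Big)F-o(1),\tag{4}$$
where the error tends to $0$ as $n\to\infty$, uniformly over solutions.

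**Step 2: splitting $F$.** Generate $X$ from two independent objects. The first is a set $S$ that contains each element independently with probability $p$. The second is a uniform $\omega\in\{2,\dots,q\}^n$. Put $X_z=1$ for $z\in S$ and $X_z=\omega_z$ otherwise, and write $g(S,\omega)$ for $g(X)$. Let $\omega^{z}$ be $\omega$ with coordinate $z$ resampled. Define
$$\beta_z=\Pr[g(S\cup\{z\},\omega)\ne g(S\setminus\{z\},\omega)],$$
$$F_1=2p(1-p)\sum_z\beta_z,\qquad F_2=\sum_z\Pr[g(S,\omega)\ne g(S,\omega^z)].$$
The resamplings of $X_z$ in which exactly one of the two values is $1$ contribute $F_1$ to $F$. Those in which neither value is $1$ contribute $(1-p)F_2$. Thus
$$F=F_1+(1-p)F_2.\tag{5}$$

**Step 3: dependence on the rest of the partition.** Let $\omega'$ be an independent copy of $\omega$. We claim that
$$\Pr[g(S,\omega)\ne g(S,\omega')]\le F_2/2.\tag{6}$$
Fix $S$ and a value $a$, and let $\phi(\omega)=\mathbf 1[g(S,\omega)=a]$. Its orthogonal Efron–Stein decomposition $\phi=\sum_{Z\subseteq[n]}\phi_Z$ satisfies [15, Chapter 8]
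$$\tfrac12\mathbb E\big(\phi(\omega)-\phi(\omega')\big)^2=\sum_{Z\ne\emptyset}\|\phi_Z\|^2,\qquad \sum_z\tfrac12\mathbb E\big(\phi(\omega)-\phi(\omega^z)\big)^2=\sum_Z|Z|\,\|\phi_Z\|^2 .$$
Permuting the symbols $2,\dots,q$ in all coordinates at once does not change $\phi$. Hence $\mathbb E[\phi\mid\omega_z]$ is constant, and $\phi_Z=0$ whenever $|Z|=1$. So the second quantity is at least twice the first. Summing over $a$ and averaging over $S$ gives (6).

**Step 4: dependence on the set itself.** Define $p'$ by $(1-p')^m=1-p$. Then $1+mp'\le1/(1-p)$, so $p'/p\le1/(m(1-p))$. Let $T_0,\dots,T_m$ be random sets, independent of each other and of $\omega,\omega'$, each containing every element independently with probability $p'$. Put $S_i=\bigcup_{t\ne i}T_t$ and $a_i=g(S_i,\omega)$. Each $S_i$ is distributed as $S$.

An element lies in exactly one of $S_0,S_1$ with probability $2p'(1-p)$, and different elements behave independently. Changing $S_0$ into $S_1$ one element at a time gives
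$$\Pr[a_0\ne a_1]\ \le\ 2p'(1-p)\sum_z\beta_z\ \le\ \frac{F_1}{m(1-p)}.$$
If $a_0,\dots,a_m$ are not all equal, at least $m$ of their $\binom{m+1}2$ pairs differ. Therefore
$$\Pr[a_0,\dots,a_m\text{ are not all equal}]\ \le\ \frac{m+1}{2m(1-p)}\,F_1.\tag{7}$$

**Step 5: the two dependences cannot both be weak.** Let $E$ be the event $a_0=\dots=a_m=g(S_0,\omega')$. Fix $\omega'$, and view $E$ as a subset of the product space with the $m+2$ coordinates $T_0,\dots,T_m,\omega$.

On $E$, the value $a_0$ equals $a_i$, which does not depend on $T_i$. It also equals $g(S_0,\omega')$, which does not depend on $\omega$. So two points of $E$ that differ in one coordinate have the same value of $a_0$.

Take two independent points of the product space, and form the $2^{m+2}$ points obtained by taking each coordinate from one or the other. All of them lie in $E$ with probability at least $\Pr[E\mid\omega']^{2^{m+2}}$. Indeed, by the Cauchy–Schwarz inequality, each time a coordinate is duplicated the new probability is at least the square of the old one. When all these points lie in $E$, the two original points have the same value of $a_0$. By (3), $\Pr[E\mid\omega']\le p^{1/2^{m+2}}$ for every $\omega'$.

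Combining this with (5), (6) and (7), we obtain
$$1-p^{1/2^{m+2}}\ \le\ \frac{m+1}{2m(1-p)}F_1+\frac{F_2}2\ \le\ \frac{m+1}{2m(1-p)}\,F .$$
The resulting lower bound on $F$ tends to $2m/(m+1)$ as $q\to\infty$. For large $m$, $q$ and $n$, inequality (4) now gives $\mathbb E[H]\ge3-\varepsilon$. ∎

**Lemma 9 (a gap of 2 with two sets)** *For every $s\ge3$ there is an instance with two sets per partition and $OPT\ge(2-\frac2s)LB>0$, for any number of labels.*

**Proof.** Place $2s$ elements on a circle. Take the $s$ partitions into two half-circles, and give weight $1$ to cyclically consecutive ones. Then $LB\le2s$.

Two elements that are not antipodal are together in one partition and apart in another, so they cannot both keep a constant label. Thus at least $2s-2$ elements change label somewhere on the cycle. Each of them does so at least twice, and $OPT\ge4s-4$. ∎

Applying Theorem 3 to the instances of Lemmas 7, 8 and 9 proves Theorem 4.

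## 3 Approximation Algorithms for $WPC$

**Theorem 10** *The following can be computed in polynomial time.*

**(a)** *For finite $\ell$, with $q$ and $\ell$ part of the input, a random solution of expected cost at most $\big(3+28\ln\frac\ell{\ell-q+1}\big)LB$.*

**(b)** *For $\ell=\infty$, with $q$ part of the input, a solution of cost at most $3\,LB$.*

**(c)** *For $q=2$, a solution of cost at most $2\,LB$.*

**(d)** *For fixed $n$, $q$ and $\ell$, a solution of cost at most $\alpha(n,q,\ell)\,LB$.*

*The algorithms in (b), (c) and (d) are deterministic.*

The algorithm for (a) makes three independent random choices, shared by all partitions:

- a uniform linear order $\prec$ on $\Sigma$;
- a uniform number $U\in[0,1)$;
- independent uniform permutations $\pi_x$ of $[\ell]$, one for each $x\in\Sigma$.

The *leader* of a nonempty set $S$ is its first element under $\prec$, as in Broder's min-wise hashing [5]. The *rank* of $S$ is $\lfloor\log_2|S|+U\rfloor$. A family of at most $q$ disjoint nonempty sets is labeled as follows:

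- process the sets by decreasing rank, breaking ties by the order of their leaders;
- give a set with leader $x$ the first label in $\pi_x$ that is still free.

Only the first $q$ entries of each $\pi_x$ need to be generated. The ranks ensure that a change in a small set never displaces a much larger one. Let
$$h=\sum_{i=\ell-q+2}^{\ell}\frac1i,\qquad\text{so that}\qquad\frac{q-1}\ell\le h\le\ln\frac\ell{\ell-q+1}.$$

**Lemma 11 (inserting a set; cf. [3, Section 2.1])** *Fix $\prec$ and $U$. When a disjoint set $S$ is added to a family of at most $q-1$ sets, the expected number of old elements that change label is at most $2h|S|$.*

**Proof.** Compare the run without $S$ to the run with $S$. Sets processed before $S$ are unaffected. Immediately after $S$, the free labels of the second run are those of the first run except for one label $a$.

The next set receives the same label in both runs, unless it takes $a$ in the first. In that case it takes some $a'$ in the second, and the same relation between the free labels holds with $a'$ in place of $a$. So the relation persists to the end.

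The $i$th old set sees $\ell-i+1$ free labels in the first run, and its permutation is independent of those used before it. It therefore changes label with probability at most $1/(\ell-i+1)$. These probabilities sum to at most $h$. Every set processed after $S$ has rank at most that of $S$, and hence fewer than $2|S|$ elements. ∎

**Lemma 12 (inserting an element)** *Suppose a new element $z$ joins a set of a family or forms a new singleton, and the resulting family has at most $q$ sets. The expected number of old elements that change label is at most $1+14h$.*

**Proof.** For a new singleton, apply Lemma 11. Otherwise let $z$ join $S$, and put $s=|S|$. Let $E_1$ be the event that $z$ is the leader of $S\cup\{z\}$. Let $E_2$ be the event that $S$ and $S\cup\{z\}$ have different ranks. Both depend only on $\prec$ and $U$, and
$$\Pr[E_1]=\frac1{s+1},\qquad\Pr[E_2]=\log_2\Big(1+\frac1s\Big)\le\frac2{s+1}.$$
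If neither occurs, no label changes.

**Elements outside $S$.** If $E_1$ or $E_2$ occurs, compare both runs with the run that omits $S$ altogether. By Lemma 11, at most $4h(s+1)$ of these elements change label in expectation. Their contribution is at most $12h$.

**Elements of $S$.** The event $E_1$ contributes at most $s/(s+1)<1$. If only $E_2$ occurs, $S$ and $S\cup\{z\}$ use the same permutation, which is independent of the run that omits $S$. If that run does not use the first label of this permutation, both sets receive that label. This fails with probability at most $(q-1)/\ell\le h$, which contributes at most $s\cdot\frac2{s+1}\cdot h\le2h$. ∎

**Proof of Theorem 10.** **(a)** Given $P$ and $Q$, take labelings with labels in $[q]$ at distance $d(P,Q)$, and change one into the other element by element. This joins $P$ to $Q$ by $d(P,Q)$ moves through partitions with at most $q$ sets.

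A move of $z$ is a deletion followed by an insertion. By Lemma 12, and counting $z$ itself, it changes the algorithm's label of at most $1+2(1+14h)=3+28h$ elements in expectation. So the algorithm's labelings of $P$ and $Q$ have expected distance at most $(3+28h)\,d(P,Q)$. Multiply by the weights and sum.

**(b)** Label each set by its leader. An element inserted into a set of size $s$ relabels it with probability $1/(s+1)$ and affects no other set. The argument for (a) then gives expected cost at most $3\,LB$.

To derandomize, choose $\prec$ one element at a time by the method of conditional expectations. This requires the probability that two sets $S,T$ have the same leader, given a prefix of $\prec$. It is $|S\cap T|/|S\cup T|$ if the prefix misses $S\cup T$. Otherwise it is $1$ or $0$, according to whether the first element of $S\cup T$ lies in $S\cap T$.

**(c)** Choose $z\in\Sigma$ uniformly. In each partition, give label $1$ to the set containing $z$ and label $2$ to the other set, if any. Consider two partitions, with labelings in $\{1,2\}$ at their partition distance $d$. The output labelings are at distance $d$ if these two labelings agree at $z$, and $n-d$ otherwise. The expectation is $2d(n-d)/n\le2d$. Try all $z$ and keep the best.

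**(d)** Merge equal partitions, adding their weights. This preserves $LB$ and leaves a bounded number of partitions, which need only a bounded number of labels. Solve the merged instance by exhaustive search. Its optimum is $0$ if $LB=0$, and otherwise at most $\alpha(n,q,\ell)\,LB$ by the definition of $\alpha$. Give every copy of a partition the labeling found for it. ∎

Since $LB\le OPT$, the factors in Theorem 10 are approximation ratios. Because $\frac q{\ell-q+1}\ge\frac\ell{\ell-q+1}-1$, part (a) matches Theorem 4(a) and (c) up to an absolute constant. Parts (b) and (c) match Theorem 4(b) and (c) exactly, and part (d) matches Theorem 3 exactly. This establishes all the results of Section 1.2.
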